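\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathrsfs,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathscr{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\hs}{\hat{\boldsymbol{\sigma}}}
\newcommand{\Es}{E_{\star,N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\nuc}{\mathrm{nuc}}
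\newcommand{\op}{\mathrm{op}}

\begin{document}

\title[Spin glasses with log-concave or Lipschitz couplings]{Multi-species spin glasses with log-concave or Lipschitz couplings and the nuclear norm of Gaussian tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study multi-species spherical and Ising spin glasses with a polynomial mixture whose terms all have degree at least three. We prove that independent Gaussian couplings asymptotically minimize the mean free energy and ground state energy among all centered couplings that have covariance at least the identity and are an $O(1)$-Lipschitz function of a Gaussian vector. If all the terms have the same degree, they also minimize both quantities among all isotropic log-concave couplings. No independence or symmetry is assumed. As an application, for real Gaussian tensors of fixed order at least three and proportional dimensions, we show that the nuclear norm is asymptotically the squared Frobenius norm divided by the injective norm. This also determines the volume radii of the unit balls of both norms. The corresponding statements for matrices are false.
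\end{abstract}

\maketitle

\section{Introduction}

Mean-field spin glasses are usually defined with independent Gaussian couplings. Other independent couplings with the same mean and variance and light enough tails give the same free energy. Once the couplings are dependent this fails for two-spin interactions, since the spectrum of the coupling matrix can be reshaped so as to lower the ground state energy. In this paper we show that interactions of three or more spins behave differently. For them, in two large classes of laws, no dependence between the couplings lowers the free energy.

We work with the multi-species models of Subag's paper \cite{TAP1}. Fix a finite set $\S$. Let $(I_s)_{s\in\S}$ be a partition of $\{1,\ldots,N\}$ whose sizes $N_s=|I_s|$ satisfy $N_s/N\to\lambda_s\in(0,1]$. Write $\bs_s=(\sigma_i)_{i\in I_s}$ and
\[
S_N=\{\bs\in\R^N:\ \|\bs_s\|^2=N_s\text{ for all }s\},\qquad R_s(\bs,\bs')=N_s^{-1}\langle\bs_s,\bs_s'\rangle .
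\]
Let $\mu$ be either the uniform measure on $S_N$ (spherical spins) or the uniform measure on $\{\pm1\}^N$ (Ising spins). For $p\in\mathbb Z_+^{\S}$ set $|p|=\sum_sp(s)$. Throughout the paper, the mixture is a polynomial
\begin{equation}\label{eq:xi}
\xi(x)=\sum_{p\in\cP}\Delta_p^2\prod_{s\in\S}x(s)^{p(s)},\qquad \cP\text{ finite},\quad \Delta_p>0,\quad |p|\ge3\text{ for all }p\in\cP .
\end{equation}
It need not be convex.

The couplings of type $p$ form a partially symmetric tensor, that is, an element of
\[
\cE_p=\bigotimes_{s\in\S}\operatorname{Sym}^{p(s)}(\R^{I_s})\subset(\R^N)^{\otimes|p|}.
\]
We equip this space with the Frobenius inner product. Its dimension is of order $N^{|p|}$. Put $\cE=\bigoplus_{p\in\cP}\cE_p$ and
\[
w_p(\bs)=\bigotimes_{s\in\S}\big(\bs_s/\sqrt{N_s}\big)^{\otimes p(s)},\qquad v(\bs)=\sqrt N\,\big(\Delta_pw_p(\bs)\big)_{p\in\cP}.
\]
The \emph{Hamiltonian with couplings} $X\in\cE$ is $H_X(\bs)=\langle X,v(\bs)\rangle$. Its free energy and ground state energy are
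\[
F_N(X)=\frac1N\log\int e^{H_X(\bs)}d\mu(\bs),\qquad \Es(X)=\frac1N\max_{\bs\in\operatorname{supp}\mu}H_X(\bs).
\]
The letter $J$ denotes a standard Gaussian vector in $\cE$. Then $\E H_J(\bs)H_J(\bs')=N\xi(R(\bs,\bs'))$, so $H_J$ is the usual multi-species mixed $p$-spin Hamiltonian.

\begin{defn}
A random vector $X$ is \emph{$L$-Lipschitz} if $X=\Psi(Z)$, where $Z$ is a standard Gaussian vector of any finite dimension and $\Psi$ is $L$-Lipschitz for the Euclidean norms.
\end{defn}

\begin{thm}[Gaussian couplings are minimal]\label{thm:main}
Let $\xi$ be as in \eqref{eq:xi}, with spherical or Ising spins. Let $X=X_N$ be centered random vectors in $\cE$. Assume one of the following.
\begin{enumerate}
\item[(a)] $\Cov X\succeq I$, and $X$ is $L$-Lipschitz with $L$ independent of $N$.
\item[(b)] $\Cov X=I$, the law of $X$ is log-concave, and all $p\in\cP$ have the same degree $|p|$.
\end{enumerate}
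Then, as $N\to\infty$,
\[
\E F_N(X)\ge\E F_N(J)-o(1)\qquad\text{and}\qquad\E\Es(X)\ge\E\Es(J)-o(1).
\]
\end{thm}

There is no restriction on the temperature, and $L$ may be arbitrarily large. The limit of $\E F_N(J)$ was identified for general mixtures by Chen and Mourrat \cite{CM} for spherical spins and by Chen, Issa and Mourrat \cite{CIM} for Ising spins. We do not use these formulas.

The assumption on the degrees cannot be dropped. Take spherical spins, one species and $\xi(x)=x^2$, so that $J$ is a GOE matrix. Truncate its eigenvalues at $\pm a\sqrt N$, rescale, and add an independent Gaussian multiple of the identity. With suitable normalization the result satisfies (a). For small $a$, its top eigenvalue is about half that of $J$.

Our second result concerns Gaussian tensors themselves. Fix $p$ and let $n=\dim\cE_p$. The \emph{injective} and \emph{nuclear} norms of $T\in\cE_p$ are the mutually dual norms
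\[
\|T\|_{\inj}=\max_{\bs\in S_N}|\langle T,w_p(\bs)\rangle|,\qquad
\|T\|_{\nuc}=\min\Big\{\sum_i|c_i|:\ T=\sum_ic_iw_p(\bs^i),\ \bs^i\in S_N\Big\}.
\]
The choice $p\equiv1$ gives tensors with no symmetry, and $|\S|=1$ gives symmetric tensors. Duality gives $\|T\|_{\nuc}\|T\|_{\inj}\ge\|T\|^2$. For a matrix, equality means that all nonzero singular values coincide, and for a large square Gaussian matrix the ratio of the two sides tends to $16/(3\pi)$.

\begin{thm}[Nuclear norm]\label{thm:nuc}
Fix $p$ with $|p|\ge3$. Let $J$ be a standard Gaussian vector in $\cE_p$ and $M_N=\E\|J\|_{\inj}$. Then $M_N\|J\|_{\nuc}/n\to1$ in $L^1$. In particular,
\[
\frac{\|J\|_{\nuc}\,\|J\|_{\inj}}{\|J\|^2}\longrightarrow1\quad\text{in probability.}
\]
\end{thm}

Thus, in any optimal decomposition $J=\sum_ic_iw_p(\bs^i)$, all but a vanishing fraction of the weight sits on approximate ground states of $H_J$ or $-H_J$. The limit of $M_N/\sqrt N$ is the ground state energy of the pure multi-species spherical model. Subag computed it by the TAP approach \cite{TAP1,TAP2} under a convergence assumption that was later proved in \cite{CM}. Theorem \ref{thm:nuc} shows that the same number determines the nuclear norm. For example, a $d\times d\times d$ array of independent standard Gaussians has injective norm $(\sqrt3E_0+o(1))\sqrt d$, where $E_0\approx1.657$ is the ground state energy of the spherical $3$-spin model \cite{ABC,DM,BSbal}. Its nuclear norm is therefore asymptotic to $d^{5/2}/(\sqrt3E_0)\approx0.348\,d^{5/2}$.

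\begin{cor}[Volumes]\label{cor:vol}
For fixed $p$ with $|p|\ge3$, the unit balls of the two norms in $\cE_p$ satisfy
\[
\operatorname{Vol}(B_{\inj})^{1/n}=(1+o(1))\frac{\sqrt{2\pi e}}{M_N},\qquad
\operatorname{Vol}(B_{\nuc})^{1/n}=(1+o(1))\frac{\sqrt{2\pi e}\,M_N}{n}.
\]
\end{cor}

One may ask whether \emph{every} tensor has a ratio $\|T\|_{\inj}/\|T\|$ that is asymptotically at least the Gaussian one. This is the problem of the best rank-one approximation ratio \cite{LNSU,KT}, and we do not settle it. Theorem \ref{thm:main} shows that a better ratio cannot be obtained by sampling from an isotropic law that is log-concave or $O(1)$-Lipschitz.

We turn to earlier work. For independent couplings, universality of the free energy was proved for the Sherrington--Kirkpatrick model by Carmona and Hu \cite{CH} and for spherical models by Sawhney and Sellke \cite{SS}. These results are two-sided, whereas Theorem \ref{thm:main} is a lower bound. For dependent entries, Gurau \cite{Gurau} showed that the polynomial invariants of invariant random tensors of order at least three behave as in the Gaussian case, under scaling assumptions on the cumulants. That theorem concerns invariants of fixed degree and does not address the ground state. Eldan and Lehec \cite{EL} used martingales to compare general norms of log-concave and Gaussian vectors, up to factors depending on the dimension. For the tensor nuclear norm see Friedland and Lim \cite{FL}, and for volume estimates up to constant factors see Aubrun and Szarek \cite{AS}. The orders of magnitude in Theorem \ref{thm:nuc} and Corollary \ref{cor:vol} are elementary. We are not aware of a published determination of the constants.

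Our starting point is a step in \cite{TAP1}. To prove that the zero overlap is multi-samplable, Subag shows that the free energy is unchanged if one discards the configurations that correlate with a bounded number of directions, even when these depend on the disorder. We will discard exponentially many directions, and show that on the remaining configurations dependent couplings act like Gaussian ones. This requires disorder chaos with exponential bounds. Such bounds were obtained for single-species models from the Parisi formula in \cite{ChenChaos,CHHS}, and exponentially many almost orthogonal approximate ground states were constructed by Huang and Sellke \cite{HS}. We give a direct proof in our setting, which uses Chatterjee's observation \cite{Chatt} that noise correlations are log-convex. Two more tools are borrowed. The covering argument in Lemma \ref{lem:cover} is the Gaussian shift method of Talagrand, as used by Lata\l a \cite{Latala}. Representing a law by a Brownian martingale in order to compare it with a Gaussian law follows \cite{Eldan,EL,EMZ}.

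Section \ref{sec:outline} states the intermediate results and explains how they fit together. The three main ones are proved in Sections \ref{sec:chaos}--\ref{sec:replace}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:nuc} and Corollary \ref{cor:vol} in Section \ref{sec:nuc}.

\section{Additional results and outline of the main proofs}\label{sec:outline}

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert--Schmidt norms, and $\|\cdot\|_{\op}$ for the operator norm. Constants may depend on $\xi$ and $(\lambda_s)$ without mention. Identify $\bs\in S_N$ with the unit vector $\hs=\bs/\sqrt N$. For a unit vector $u$, the \emph{cap of level} $\tau$ is
\[
\Cp(u,\tau)=\{x\in\R^N:\ \|x\|=1,\ \langle u,x\rangle\ge\tau\}.
\]
For $\Omega\subset S_N$ let $F_N(X,\Omega)=\frac1N\log\int_\Omega e^{H_X}d\mu$. Let $G_X$ be the Gibbs measure of $H_X$. For both kinds of spins,
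\begin{equation}\label{eq:mu}
\E G_J=\mu,\qquad\int e^{\langle a,\bs\rangle}d\mu\le e^{\|a\|^2/2},\qquad\mu(\Cp(u,\tau))\le e^{-N\tau^2/2}.
\end{equation}
The first identity holds because a group of rotations or sign changes acts transitively on $\operatorname{supp}\mu$ and preserves the law of $H_J$.

The first ingredient concerns only the Gaussian model.

\begin{prop}[Disorder chaos]\label{prop:chaos}
Let $J^1,J^2$ be jointly Gaussian standard vectors in $\cE$ with $\Cov(J^1,J^2)=\rho I$. For any $\rho\in(0,1)$ and $\tau>0$,
\[
\limsup_{N\to\infty}\frac1N\log\E\,G_{J^1}\otimes G_{J^2}\{\langle\hs,\hs'\rangle\ge\tau\}<0.
\]
\end{prop}

The second ingredient is deterministic. A \emph{product operator} on $(\R^N)^{\otimes k}$ is a permutation of the factors followed by $A_1\otimes\cdots\otimes A_k$, where $\|A_i\|_{\op}\le1$. For an operator $\Pi$ on $\cE$, extend each block $\Pi_{pp'}:\cE_{p'}\to\cE_p$ by zero to the full tensor powers, and define
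\[
[\Pi]=\max_{p,p':\,|p|=|p'|}\ \sup_Q\ N^{-|p|}\,|\Tr(Q^{\mathsf T}\Pi_{pp'})|,
\]
where $Q$ ranges over the product operators. Bounding the trace norm of $\Pi_{pp'}$ by Cauchy--Schwarz gives
\begin{equation}\label{eq:psd}
[\Pi]\le\max_pN^{-|p|}\Tr\Pi_{pp}\qquad\text{if }\Pi\succeq0.
\end{equation}

\begin{defn}
Let $b:(0,1)\to(0,\infty)$ be any function and let $\cT\subset(0,1)$ be finite. A set is \emph{$(b,\cT)$-small} if it is a union of caps with levels in $\cT$, with at most $e^{b(\tau)N}$ caps of each level $\tau$.
\end{defn}

\begin{prop}[Exceptional caps]\label{prop:caps}
For any $K,\epsilon>0$ and any $b:(0,1)\to(0,\infty)$ there are $\delta>0$ and a finite $\cT$ such that the following holds for large $N$. If $\|\Pi\|_{\op}\le K$ and $[\Pi]\le\delta$, then there is a $(b,\cT)$-small set $\cB$ with
\[
|\langle v(\bs),\Pi v(\bs')\rangle|\le\epsilon N\qquad\text{for all }\bs,\bs'\in S_N\setminus\cB.
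\]
The set $\cB$ can be chosen as a measurable function of $\Pi$ with countably many values.
\end{prop}

The two propositions are combined as follows. A Lipschitz vector is close to a sum of boundedly many conditionally Gaussian increments. Let $\Pi$ be the difference between the conditional covariance of an increment and its mean. In general $\Pi$ is not small in any Schatten norm. However, its correlation with a given product operator concentrates at speed $N^{|p|}$, and the product operators have only $O(N^2)$ parameters. Since $|p|\ge3$, it follows that $[\Pi]\to0$. So the increment has the correct covariance outside a small set of caps. By disorder chaos those caps carry less than the full free energy, and they can be deleted. Doing this for each increment in turn gives the next result.

\begin{prop}[Gaussian replacement]\label{prop:replace}
For any $L,\epsilon>0$ the following holds for large $N$. Let $X,X'\in\cE$ be centered $L$-Lipschitz functions of one standard Gaussian vector, with $\Cov X=I$. Let $J'$ be a centered Gaussian vector with $\Cov J'=\Cov X'$. Let $\Omega_0$ be a non-random set with $\mu(\Omega_0)\ge1/4$. Then with probability at least $1/2$ there is a set $\Omega\subset\Omega_0$ such that
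\[
F_N(X,\Omega)\ge\E F_N(J)-\epsilon,\qquad F_N(X',\Omega)\le\E F_N(J',\Omega_0)+\epsilon.
\]
\end{prop}

The bound for $X'$, together with convexity, will allow us to relax the condition $\Cov X=I$. In the resulting statement it is essential that $\delta$ does not depend on $L$.

\begin{prop}\label{prop:robust}
For any $\epsilon>0$ there is $\delta>0$ such that the following holds for every $L$ and all $N\ge N_0(\epsilon,L)$. Let $X$ be centered and $L$-Lipschitz, and suppose that
\[
\Cov X\succeq I-D,\quad\text{where }0\preceq D\preceq I\text{ and }\Tr D_{pp}\le\delta N^{|p|}\text{ for all }p\in\cP.
\]
Then $\E F_N(X,\Omega_0)\ge\E F_N(J)-\epsilon$ for any non-random $\Omega_0$ with $\mu(\Omega_0)\ge1/2$.
\end{prop}

Both theorems are deduced from Proposition \ref{prop:robust}. A log-concave vector becomes Lipschitz after conditioning on a very noisy observation of it. The nuclear norm of $J$ is nearly attained by a Lipschitz function of $J$, namely a projection onto the injective ball.

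We end this section with some standard facts; see for instance \cite{PanBook}. The function $y\mapsto F_N(y,\Omega)$ is convex and $\sqrt{\xi(1)/N}$-Lipschitz. Hence, if $Y$ is $L$-Lipschitz, $F_N(y+Y,\Omega)$ is sub-Gaussian with variance proxy $L^2\xi(1)/N$. In particular,
\begin{equation}\label{eq:union}
\E F_N\Big(y+Y,\bigcup_{i\le r}\Omega_i\Big)\le\max_{i\le r}\E F_N(y+Y,\Omega_i)+\frac{\log r}N+\sqrt{\frac{2L^2\xi(1)\log r}N}.
\end{equation}
If $Y,Y'$ are centered Gaussian vectors, then Gaussian interpolation gives
\begin{equation}\label{eq:interp}
|\E F_N(y+Y,\Omega)-\E F_N(y+Y',\Omega)|\le\frac1N\sup_{\bs,\bs'\in\Omega}|\langle v(\bs),(\Cov Y-\Cov Y')v(\bs')\rangle|.
\end{equation}
Finally, by Chebyshev's inequality, for a random variable $q\in(0,1]$,
\begin{equation}\label{eq:cheb}
\E q\ge a\ \text{ and }\ \operatorname{Var}(\log q)\le CN\quad\Longrightarrow\quad\E\log q\ge\log(a/2)-\sqrt{2CN/a},
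\end{equation}
because $q\ge a/2$ with probability at least $a/2$.

\section{Disorder chaos: proof of Proposition \ref{prop:chaos}}\label{sec:chaos}

Let $W$ be a standard Gaussian vector in $\cE$. For $\rho\in[0,1]$ and $y\in\cE$ define
\[
G_{y,W}=G_{\sqrt\rho\,y+\sqrt{1-\rho}\,W},\qquad\nu_y=\E_WG_{y,W},\qquad h_\rho(y,\tau)=\sup_u\nu_y(\Cp(u,\tau)),
\]
and
\[
r(\rho)=\inf\Big\{\tau>0:\ \limsup_{N\to\infty}\frac1N\log\E h_\rho(J,\tau)<0\Big\}\in[0,1].
\]
The expectation in Proposition \ref{prop:chaos} equals $\E\nu_J^{\otimes2}\{\langle\hs,\hs'\rangle\ge\tau\}$, which is at most $\E h_\rho(J,\tau)$. So it suffices to prove that $r(\rho)=0$ for $\rho\in(0,1)$. We show that $r$ takes no small positive values, and then that it cannot jump away from zero.

\begin{lem}\label{lem:bary}
Fix $\tau\in(0,1)$. Let $\alpha=\alpha_N$ be probability measures on $S_N$ with $\sup_u\alpha(\Cp(u,\tau))\to0$. Then $\|\int v\,d\alpha\|\le C\tau^3\sqrt N$ for large $N$, where $C$ does not depend on $\tau$.
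\end{lem}

\begin{proof}
Since all degrees are at least three,
\[
\Big\|\int v\,d\alpha\Big\|^2=N\iint\xi(R)\,d\alpha\,d\alpha\le N\xi(1)\sum_s\iint|R_s|^3\,d\alpha\,d\alpha.
\]
Fix $s$ and write $x=\bs_s/\sqrt N$. Let $V$ be spanned by the eigenvectors of $\int xx^{\mathsf T}d\alpha$ with eigenvalue at least $\tau^6$. Then $\dim V\le\tau^{-6}$. Write $x=x_V+x_\perp$. Using a $\frac12$-net of the unit sphere of $V$, we cover the set $\{\|x_V\|\ge2\tau\}$ by at most $5^{\dim V}$ caps of level $\tau$. Its $\alpha$-measure therefore tends to zero. Also $\iint\langle x_\perp,x'_\perp\rangle^2d\alpha\,d\alpha\le\tau^6$. Hence $\iint|\langle x,x'\rangle|^3d\alpha\,d\alpha\le4(4\tau^2)^3+4\tau^6+o(1)$, and $R_s=(N/N_s)\langle x,x'\rangle$.
\end{proof}

\begin{lem}\label{lem:gap}
There is $\tau_0\in(0,\frac12)$ such that $r(\rho)\notin(0,\tau_0)$ for all $\rho$.
\end{lem}

\begin{proof}
Suppose that $0<r(\rho)<\frac12$ and put $\tau=\frac23r(\rho)$. Since $2\tau>r(\rho)$, there is $\theta\in(0,\tau^2/16)$ such that $\E h_\rho(J,2\tau)\le e^{-3\theta N}$ for large $N$. Call $y$ \emph{good} if $h_\rho(y,2\tau)\le e^{-2\theta N}$. Then $J$ is good with probability at least $1-e^{-\theta N}$.

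Since $\tau<r(\rho)$, we have $\E h_\rho(J,\tau)=e^{-o(N)}$ along a subsequence, to which we restrict. Thus with probability $e^{-o(N)}$, $J$ is good and $h_\rho(J,\tau)\ge e^{-\theta N}$. The unit sphere has a $\frac\tau2$-net of size at most $(5/\tau)^N$. So there is a non-random cap $\mathcal C$ of level $\tau/2$ such that the set
\[
A=\{y\text{ good}:\ \nu_y(\mathcal C)\ge e^{-\theta N}\}
\]
has Gaussian measure at least $(\tau/6)^N$. By \eqref{eq:mu} and Markov's inequality, the set
\[
A'=\{y\text{ good}:\ \nu_y(\mathcal C)\le4e^{-N\tau^2/8}\}
\]
has Gaussian measure at least $\frac12$. By Gaussian concentration there are $y\in A$ and $y'\in A'$ with $\|y-y'\|\le2\sqrt{N\log(6/\tau)}$.

Let $\mathsf P_y$ be the joint law of $W$ and a sample $\bs$ from $G_{y,W}$. Let $\mathsf Q$ be $\mathsf P_y$ conditioned on $\bs\in\mathcal C$, so that $\mathsf Q\le e^{\theta N}\mathsf P_y$. By convexity of the free energy,
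\[
\log\frac{d\mathsf P_{y'}}{d\mathsf P_y}(W,\bs)\ge\sqrt\rho\,\Big\langle y'-y,\ v(\bs)-\int v\,dG_{y',W}\Big\rangle.
\]
Let $\alpha$ be the law of $\bs$ under $\mathsf Q$, and let $\alpha'=\E_{\mathsf Q}G_{y',W}$. Jensen's inequality gives
\[
\frac{\nu_{y'}(\mathcal C)}{\nu_y(\mathcal C)}=\E_{\mathsf Q}\frac{d\mathsf P_{y'}}{d\mathsf P_y}\ge\exp\Big(-\|y-y'\|\,\Big\|\int v\,d\alpha-\int v\,d\alpha'\Big\|\Big).
\]
We have $\alpha\le e^{\theta N}\nu_y$ and $\alpha'\le e^{\theta N}\nu_{y'}$. Since $y$ and $y'$ are good, both measures give mass at most $e^{-\theta N}$ to each cap of level $2\tau$. Lemma \ref{lem:bary} now yields
\[
\tau^2/8\le\theta+C\tau^3\sqrt{\log(6/\tau)}.
\]
As $\theta<\tau^2/16$, this bounds $\tau$ from below by a positive constant.
\end{proof}

For $\theta>0$ consider
\[
\Lambda_\theta(\rho)=\E\iint e^{\theta N\langle\hs,\hs'\rangle}dG_{J^1}dG_{J^2}=\E\iint e^{\theta N\langle\hs,\hs'\rangle}d\nu_J\,d\nu_J.
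\]
A probability measure on a cap of level $\tau$ has barycenter of norm at least $\tau$. Restricting both samples to one cap and applying Jensen's inequality gives the lower bound in
\begin{equation}\label{eq:sandwich}
e^{\theta N\tau^2}\big(\E h_\rho(J,\tau)\big)^2\le\Lambda_\theta(\rho)\le e^{\theta N\tau}+e^{\theta N}\E h_\rho(J,\tau).
\end{equation}
The upper bound follows by splitting according to whether $\langle\hs,\hs'\rangle\ge\tau$.

First consider small $\rho$. Gaussian integration by parts gives
\[
\Lambda_\theta'(\rho)=\E\iint e^{\theta N\langle\hs,\hs'\rangle}\Big\langle v(\bs)-\int v\,dG_{J^1},\ v(\bs')-\int v\,dG_{J^2}\Big\rangle dG_{J^1}dG_{J^2}\le4N\xi(1)\Lambda_\theta(\rho).
\]
By \eqref{eq:mu}, $\Lambda_\theta(0)\le e^{\theta^2N/2}$. Taking $\theta=\sqrt\rho$ in \eqref{eq:sandwich}, we get $r(\rho)^2\le(4\xi(1)+\frac12)\sqrt\rho$. By Lemma \ref{lem:gap}, $r$ vanishes on some interval $(0,\rho_1]$.

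Next, expanding the exponential gives
\[
\Lambda_\theta(\rho)=\sum_{l\ge0}\frac{(\theta N)^l}{l!}\,\E\Big\langle\int\hs^{\otimes l}dG_{J^1},\int\hs^{\otimes l}dG_{J^2}\Big\rangle.
\]
By the Hermite expansion, this is a power series in $\rho$ with nonnegative coefficients. By H\"older's inequality, $\Lambda_\theta(\rho^{1-a})\le\Lambda_\theta(\rho)^{1-a}\Lambda_\theta(1)^a$ for $a\in(0,1)$.

Suppose that $r(\rho)=0$ and let $\tau>0$. Choose $\theta>0$ with $\E h_\rho(J,\tau)\le e^{-\theta N}$ for large $N$. Then $\Lambda_\theta(\rho)\le2e^{\theta N\tau}$ by \eqref{eq:sandwich}, and therefore $\Lambda_\theta(\rho^{1-a})\le2e^{\theta N(\tau+a)}$. The lower bound in \eqref{eq:sandwich} shows that $r(\rho^{1-a})^2\le\tau+a$. With $a=\tau=\tau_0^2/4$, Lemma \ref{lem:gap} gives $r(\rho^{1-a})=0$. Since $a$ does not depend on $\rho$, iterating from $(0,\rho_1]$ shows that $r=0$ on $(0,1)$.\qed

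\section{Exceptional caps: proof of Proposition \ref{prop:caps}}\label{sec:caps}

Let $T$ be a $d$-linear form on $\R^N$ whose slots are divided into \emph{left} and \emph{right} slots. Call $T$ \emph{$\delta$-flat} if the following two conditions hold.
\begin{enumerate}
\item[(i)] As an operator from the tensor product of the right slots to that of the left slots, $T$ has norm at most $1$.
\item[(ii)] If the numbers of left and right slots are equal, then $|\Tr(Q^{\mathsf T}T)|\le\delta N^{d/2}$ for every product operator $Q$. For $d=0$ this means that $|T|\le\delta$.
\end{enumerate}
For $z=(z_1,\ldots,z_d)$ and a set of slots $D$, let $T_D(z)\in(\R^N)^{\otimes D}$ be the tensor obtained by inserting $z_l$ into each slot $l\notin D$. If the $z_l$ are unit vectors, then $T_D(z)$ again satisfies (i). Bounding its rank, we get
\begin{equation}\label{eq:rank}
\|T_D(z)\|^2\le N^{\lfloor|D|/2\rfloor},\qquad\text{and }\ \|T_D(z)\|\le1\text{ if all slots of }D\text{ are on one side.}
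\end{equation}

\begin{lem}\label{lem:cover}
Let $U$ be a set of $d$-tuples of unit vectors, $D_0$ a set of slots, and $M,r>0$. Suppose that
\begin{equation}\label{eq:coverhyp}
\sum_{D\supsetneq D_0}M^{-|D\setminus D_0|}\|T_D(z)\|^2\le r^2/2\qquad\text{for all }z\in U.
\end{equation}
Then $\{T_{D_0}(z):z\in U\}$ contains a $2r$-net of itself of size at most $4e^{dM}$.
\end{lem}

\begin{proof}
Let $g$ be a standard Gaussian vector in $(\R^N)^d$. By multilinearity, the sum in \eqref{eq:coverhyp} equals $\E\|T_{D_0}(z+g/\sqrt M)-T_{D_0}(z)\|^2$. Hence the set
\[
A_z=\{y:\ \|T_{D_0}(y/\sqrt M)-T_{D_0}(z)\|\le r\}
\]
satisfies $\P(g+\sqrt Mz\in A_z)\ge\frac12$. The density of $g+\sqrt Mz$ with respect to the law of $g$ has second moment $e^{dM}$. By Cauchy--Schwarz, $\P(g\in A_z)\ge\frac14e^{-dM}$. If $\|T_{D_0}(z)-T_{D_0}(z')\|>2r$, then $A_z$ and $A_{z'}$ are disjoint. A maximal $2r$-separated subset is therefore a net of the required size.
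\end{proof}

\begin{lem}\label{lem:forms}
For any $d\ge0$, $\epsilon\in(0,1)$ and $b:(0,1)\to(0,\infty)$ there are $\delta>0$ and a finite $\cT$ such that the following holds for large $N$. For every $\delta$-flat $d$-linear form $T$ there is a $(b,\cT)$-small set $\cB$ such that $|T(z)|\le\epsilon$ whenever $z_1,\ldots,z_d$ are unit vectors outside $\cB$.
\end{lem}

\begin{proof}
We use induction on $d$. For $d=0$ take $\delta=\epsilon$. For $d\ge1$ put
\[
a=\min\Big\{1,\frac{b(\epsilon/2)}{2d}\Big\},\qquad\epsilon'=\frac{a\epsilon^2}{128d}.
\]
If $d\ge2$, let $\delta$ and $\cT'$ be given by the statement for $d-2$, $\epsilon'$ and $b/2$. If $d=1$, take $\delta=1$ and $\cT'=\emptyset$; the first step below is then vacuous.

\emph{Step 1: two open slots.} Let $D_0$ consist of one left and one right slot. By \eqref{eq:rank}, condition \eqref{eq:coverhyp} holds for all tuples of unit vectors with $M=N^{3/4}$ and $r^2=2^{d+1}N^{3/4}$. So the matrices $T_{D_0}(z)$ have a net of mesh $2r=o(\sqrt N)$ and size $e^{o(N)}$. Every $A$ in this net has $\|A\|_{\op}\le1$. For such $A$ define a form in the remaining $d-2$ slots by
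\[
T^A(z)=N^{-1}\langle T_{D_0}(z),A\rangle.
\]
It satisfies (i), by the singular value decomposition of $A$. It satisfies (ii), because the tensor product of $A$ with a product operator is a product operator. By induction, $|T^A|\le\epsilon'$ outside a $(b/2,\cT')$-small set.

Let $\cB_1$ be the union of these sets over all $D_0$ and $A$. Let $U$ be the set of $d$-tuples of unit vectors outside $\cB_1$. For $z\in U$, let $A$ be the net point nearest to $T_{D_0}(z)$. Then for large $N$,
\begin{equation}\label{eq:two}
\|T_{D_0}(z)\|^2\le NT^A(z)+2r\sqrt N\le2\epsilon'N.
\end{equation}
By \eqref{eq:rank}, the same final bound holds when both slots of $D_0$ are on one side.

\emph{Step 2: one open slot.} Now let $D_0=\{d\}$ and $M=aN$. For $z\in U$, the terms of \eqref{eq:coverhyp} with $|D|=2$ sum to at most $2d\epsilon'/a=\epsilon^2/64$, by \eqref{eq:two}. For $|D|\ge3$ we have $\lfloor|D|/2\rfloor\le|D|-2$, so those terms are $O(1/N)$. Thus Lemma \ref{lem:cover} applies with $r=\epsilon/4$. The vectors $T_{\{d\}}(z)$, $z\in U$, lie in the unit ball and have an $\frac\epsilon2$-net of size at most $4e^{b(\epsilon/2)N/2}$.

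Let $\cB_2$ be the union of the caps $\Cp(\pm u/\|u\|,\epsilon/2)$ over the nonzero points $u$ of this net. If $z\in U$ and $z_d\notin\cB_2$, then
\[
|T(z)|=|\langle T_{\{d\}}(z),z_d\rangle|\le\epsilon/2+\epsilon/2.
\]
The set $\cB_1\cup\cB_2$ uses at most $e^{b(\tau)N/2+o(N)}$ caps of each level $\tau\in\cT:=\cT'\cup\{\epsilon/2\}$. So it is $(b,\cT)$-small for large $N$.
\end{proof}

The orthogonal projection of $\hs^{\otimes|p|}$ onto $\cE_p$ is $w_p(\bs)\prod_s(N_s/N)^{p(s)/2}$. Therefore
\[
\frac1N\langle v(\bs),\Pi v(\bs')\rangle=\sum_{p,p'\in\cP}c_{pp'}\big\langle\hs^{\otimes|p|},\,\Pi_{pp'}(\hs')^{\otimes|p'|}\big\rangle,
\]
with coefficients $c_{pp'}$ bounded uniformly in $N$. Each $\Pi_{pp'}/K$ is a $([\Pi]/K)$-flat form. Apply Lemma \ref{lem:forms} to each of them, with the function $b/2$ and a small enough tolerance, and take the union of the exceptional sets. This proves the bound in Proposition \ref{prop:caps}. For measurability, construct the sets with $\epsilon/2$ for a countable dense family of operators satisfying the hypotheses. Assign to $\Pi$ the set of the first member of the family within operator norm distance $\epsilon/(2\xi(1))$.\qed

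\section{Gaussian replacement: proof of Proposition \ref{prop:replace}}\label{sec:replace}

It is enough to prove the claim for large $N$ along an arbitrary sequence of data $(X,X',\Omega_0)$. We will use a number $\eta\in(0,1)$ and an integer $m$. Neither depends on $N$, and both are chosen at the end.

\subsection{A martingale decomposition}

Write $X=\Psi(B_1)$, where $B$ is a standard Brownian motion. By the Clark--Ocone formula,
\[
X=\int_0^1\Sigma_t\,dB_t,\qquad\Sigma_t=\E[\nabla\Psi(B_1)\mid B_t].
\]
Here $\Sigma_t$ is a matrix-valued martingale with $\|\Sigma_t\|_{\op}\le L$. Let $C_t=\Sigma_t\Sigma_t^{\mathsf T}$. The matrices $\E C_t$ increase with $t$, are bounded by $L^2I$, and integrate to $\Cov X$. For $0\le j\le m$, let $\cF_j$ be generated by $(B_t)_{t\le j/m}$, and define
\[
X_j=\sum_{l<j}\Sigma_{l/m}(B_{(l+1)/m}-B_{l/m}),\qquad\Gamma_j=\Cov X-\frac1m\sum_{l<j}\E C_{l/m}\succeq0.
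\]
For $j<m$ let $\Pi_j=(C_{j/m}-\E C_{j/m})/m$. The error $X-X_m$ is a stochastic integral with quadratic variation
\[
\Theta=\int_0^1(\Sigma_t-\Sigma_{\lfloor mt\rfloor/m})(\Sigma_t-\Sigma_{\lfloor mt\rfloor/m})^{\mathsf T}dt.
\]
Orthogonality of martingale increments and monotonicity of $\E C_t$ give
\begin{equation}\label{eq:theta}
\Theta\preceq4L^2I,\qquad\E\Theta=\Gamma_m\preceq(L^2/m)I.
\end{equation}
Define $X'_j,\Gamma'_j,\Pi'_j,\Theta'$ from $X'$ in the same way, using the same Brownian motion.

\begin{lem}\label{lem:flat}
For each $j<m$, both $[\Pi_j]$ and $[\Pi_j']$ tend to zero in probability.
\end{lem}

\begin{proof}
Let $t=j/m$. Gaussian integration by parts gives $\Sigma_t=\Sigma(B_t)$, where
\[
\Sigma(y)=(1-t)^{-1/2}\,\E\big[\Psi(y+\sqrt{1-t}\,Z)Z^{\mathsf T}\big].
\]
By Bessel's inequality, $\|\Sigma(y)-\Sigma(y')\|\le L\sqrt m\,\|y-y'\|$ in the Hilbert--Schmidt norm. So $C_t$ is a $2L^2\sqrt m$-Lipschitz function of $B_t$ in that norm.

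Let $|p|=|p'|=k$. A product operator $Q$ has $\|Q\|\le N^{k/2}$. Hence for $\delta>0$,
\[
\P\big(|\Tr(Q^{\mathsf T}(\Pi_j)_{pp'})|>\delta N^k\big)\le2\exp(-c\,\delta^2N^k),\qquad c=c(L,m)>0.
\]
The product operators have a $\delta$-net in operator norm of size at most $k!\,(3k/\delta)^{kN^2}$ when $\delta<1$. Replacing $Q$ by its nearest net point changes the trace by at most $\delta L^2N^k$. Since $k\ge3$, a union bound proves the claim. The proof for $\Pi_j'$ is the same.
\end{proof}

\subsection{Deleting caps}

Let $W_j,W_j'$ be centered Gaussian vectors with covariances $\Gamma_j,\Gamma_j'$. Let $J^1,J^2$ be standard Gaussian vectors. All of these are independent of each other and of $B$, and $\E_*$ denotes the expectation over them alone. With $Y_j^i=X_j+W_j+\sqrt\eta\,J^i$, define the $\cF_j$-measurable quantities
\begin{align*}
\varphi_j(\Omega)&=\E_*F_N(Y^1_j,\Omega),\qquad\qquad\varphi'_j(\Omega)=\E_*F_N(X'_j+W'_j,\Omega),\\
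\psi_j(\Omega,\tau)&=\frac1N\E_*\log\iint_{\Omega^2}\mathbf 1\{\langle\hs,\hs'\rangle\ge\tau\}\,e^{H_{Y_j^1}(\bs)+H_{Y_j^2}(\bs')}\,d\mu(\bs)\,d\mu(\bs').
\end{align*}
They are increasing in $\Omega$, and equal $-\infty$ if the domain of integration is null. Set
\[
f=\E F_N(\sqrt{1+\eta}\,J),\qquad f'=\E F_N(J',\Omega_0).
\]
By Jensen's inequality, $f\ge\E F_N(J)\ge0$. Since $X_0=0$ and $\Gamma_0=I$, we may apply Proposition \ref{prop:chaos} to the mixture $(1+\eta)\xi$ with $\rho=1/(1+\eta)$. Together with Jensen's inequality, it provides numbers $c(\tau)>0$ such that for each $\tau\in(0,1)$ and large $N$,
\begin{equation}\label{eq:start}
\psi_0(S_N,\tau)\le2f-c(\tau).
\end{equation}
Fix a positive function $b$ with
\begin{equation}\label{eq:b}
b(\tau)+2\sqrt{\xi(1)b(\tau)}\le c(\tau^2/2)/8.
\end{equation}
For finite $\cT$ put $\epsilon(\cT)=\min_{\tau\in\cT}c(\tau^2/2)/8$. Note that $c$ and $b$ depend on $\eta$ but not on $m$.

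Call a sequence of $\cF_j$-measurable sets $\Omega\subset\Omega_0$ \emph{$(j,\epsilon)$-admissible} if, for each fixed $\tau\in(0,1)$, with probability tending to one,
\[
\varphi_j(\Omega)\ge f-\epsilon,\qquad\varphi_j'(\Omega)\le f'+\epsilon,\qquad\psi_j(\Omega,\tau)\le2f-c(\tau)+\epsilon.
\]

\begin{lem}\label{lem:delete}
Let $\Omega$ be $(j,\epsilon)$-admissible with $0<\epsilon\le\epsilon(\cT)$. Let $\cB$ be an $\cF_j$-measurable $(b,\cT)$-small set. Then $\Omega\setminus\cB$ is $(j,2\epsilon)$-admissible.
\end{lem}

\begin{proof}
By monotonicity, only the lower bound on $\varphi_j$ needs a proof. Condition on $\cF_j$. Suppose that $A=\Omega\cap\Cp(u,\tau)$ has positive measure. Let $G^i$ be the Gibbs measure of $Y^i_j$ conditioned on $A$. Given $W_j$, the measures $G^1,G^2$ are i.i.d., so
\[
\E_*\iint\langle\hs,\hs'\rangle\,dG^1dG^2=\E_*\Big\|\E_*\Big[\int\hs\,dG^1\,\Big|\,W_j\Big]\Big\|^2\ge\tau^2.
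\]
Hence $q=G^1\otimes G^2\{\langle\hs,\hs'\rangle\ge\tau^2/2\}$ has $\E_*q\ge\tau^2/2$. Moreover, $\log q$ is a signed sum of three log-partition functions, so its variance is at most $CN$. By \eqref{eq:cheb}, uniformly in $u$,
\[
2\varphi_j(A)\le\psi_j(A,\tau^2/2)+o(1)\le\psi_j(\Omega,\tau^2/2)+o(1).
\]

Let $\cB_\tau$ be the union of the caps of level $\tau$ that make up $\cB$. The covariance of $W_j+\sqrt\eta J^1$ is at most $2I$. By \eqref{eq:union} and \eqref{eq:b}, with probability tending to one, for all $\tau\in\cT$,
\[
\varphi_j(\Omega\cap\cB_\tau)\le f-\tfrac38c(\tau^2/2)+\tfrac12\epsilon+o(1)\le f-2\epsilon.
\]
The set $\Omega$ is the union of these $|\cT|$ sets and $\Omega\setminus\cB$, and $\varphi_j(\Omega)\ge f-\epsilon$. A second use of \eqref{eq:union} gives $\varphi_j(\Omega\setminus\cB)\ge f-\epsilon-o(1)$.
\end{proof}

\begin{lem}\label{lem:induct}
For every $j\le m$ and every $\epsilon>0$ there exist $(j,\epsilon)$-admissible sets.
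\end{lem}

\begin{proof}
For $j=0$ take $\Omega_0$. Its mean Gibbs mass is $\mu(\Omega_0)\ge1/4$, so $\varphi_0(\Omega_0)\ge f-o(1)$ by \eqref{eq:cheb}. Also $\varphi_0'(\Omega_0)=f'$, and the bound on $\psi_0$ follows from \eqref{eq:start}.

Assume the claim for $j<m$ and all tolerances, and fix $\epsilon$. Let $\delta,\cT$ be given by Proposition \ref{prop:caps} for $K=L^2$, tolerance $\epsilon/8$ and the function $b$. By Lemma \ref{lem:flat}, $[\Pi_j]$ and $[\Pi_j']$ are at most $\delta$ with probability tending to one. On this event let $\cB,\cB'$ be the exceptional sets of $\Pi_j,\Pi_j'$. Otherwise let both be empty.

Take $(j,\epsilon_0)$-admissible sets with $\epsilon_0=\min\{\epsilon/16,\epsilon(\cT)/2\}$, and remove $\cB$ and $\cB'$ from them. By Lemma \ref{lem:delete}, applied twice, the resulting sets $\Omega$ are $(j,\epsilon/4)$-admissible.

Given $\cF_j$, the vector $X_{j+1}-X_j+W_{j+1}$ is centered Gaussian with covariance $\Gamma_j+\Pi_j$, while $W_j$ has covariance $\Gamma_j$. By \eqref{eq:interp}, with probability tending to one,
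\[
\big|\E[\varphi_{j+1}(\Omega)\mid\cF_j]-\varphi_j(\Omega)\big|\le\epsilon/8.
\]
The same holds for $\varphi'$. For $\psi$, the same interpolation on pairs of configurations gives the bound $4\cdot\epsilon/8$, unless both terms are $-\infty$. Finally, $\varphi_{j+1}(\Omega)$, $\varphi'_{j+1}(\Omega)$ and $\psi_{j+1}(\Omega,\tau)$, when finite, are $O(N^{-1/2})$-Lipschitz functions of $B_{(j+1)/m}-B_{j/m}$. So they differ from their conditional means by $o(1)$ in probability. Thus $\Omega$ is $(j+1,\epsilon)$-admissible.
\end{proof}

\subsection{Conclusion of the proof}

Let $\eta,\zeta\in(0,1)$ satisfy $2\zeta+\eta\xi(1)\le1$. Let $\delta,\cT$ be given by Proposition \ref{prop:caps} for $K=8L^2$, tolerance $\zeta$ and the function $b$. They do not depend on $m$. By \eqref{eq:psd}, \eqref{eq:theta} and Markov's inequality, we can choose $m\ge L^2/\eta$ so large that $[\Theta+\Theta']\le\delta$ with probability at least $3/4$.

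Take $(m,\min\{\zeta,\epsilon(\cT)\})$-admissible sets from Lemma \ref{lem:induct}. On the event $[\Theta+\Theta']\le\delta$, remove from them the exceptional set of $\Theta+\Theta'$. By Lemma \ref{lem:delete}, the resulting sets $\Omega$ are $(m,2\zeta)$-admissible. Since $\Gamma_m\preceq\eta I$, Jensen's inequality gives $\varphi_m(\Omega)\le F_N(X_m,\Omega)+\eta\xi(1)$. By convexity, $\varphi_m'(\Omega)\ge F_N(X_m',\Omega)$. So with probability at least $3/4-o(1)$,
\begin{equation}\label{eq:end}
\begin{gathered}
F_N(X_m,\Omega)\ge f-2\zeta-\eta\xi(1)\ge-1,\qquad F_N(X'_m,\Omega)\le f'+2\zeta,\\
\langle v(\bs),(\Theta+\Theta')v(\bs)\rangle\le\zeta N\quad\text{for all }\bs\in\Omega.
\end{gathered}
\end{equation}

It remains to pass from $X_m,X_m'$ to $X,X'$. Let $s^2=4\zeta(L^2\xi(1)+2)$. Let $\mathcal D$ be the set of all $\bs$ with
\[
\langle v(\bs),(\Theta+\Theta')v(\bs)\rangle\le\zeta N\quad\text{and}\quad\max\{|H_{X-X_m}(\bs)|,|H_{X'-X'_m}(\bs)|\}>sN.
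\]
For fixed $\bs$, the exponential martingale inequality gives
\[
\P(\bs\in\mathcal D)\le4e^{-s^2N/(2\zeta)},\qquad\E e^{2H_{X_m}(\bs)}\le e^{2L^2\xi(1)N}.
\]
By Cauchy--Schwarz, $\E\int_{\mathcal D}e^{H_{X_m}}d\mu\le2e^{-2N}$. Combining this with \eqref{eq:end}, we find that with probability at least $3/4-o(1)$,
\[
F_N(X,\Omega\setminus\mathcal D)\ge\E F_N(J)-2\zeta-\eta\xi(1)-s-o(1),\qquad F_N(X',\Omega\setminus\mathcal D)\le f'+2\zeta+s.
\]
The proposition follows by taking $\eta$ and $\zeta$ small.\qed

\section{Comparison: proof of Proposition \ref{prop:robust} and Theorem \ref{thm:main}}\label{sec:main}

\subsection{Proof of Proposition \ref{prop:robust}}

Put $\epsilon_1=\epsilon/(4\sqrt{\xi(1)})$. Let $\delta,\cT$ be given by Proposition \ref{prop:caps} for $K=1$, tolerance $\epsilon_1^2$ and $b(\tau)=\tau^2/4$. By \eqref{eq:psd}, $[D]\le\delta$. By \eqref{eq:mu}, the exceptional set $\cB$ of $D$ has $\mu(\cB)\to0$. So for large $N$, the non-random set $\Omega_1=\Omega_0\setminus\cB$ has $\mu(\Omega_1)\ge1/4$. Since $D^2\preceq D$, we have $\|Dv(\bs)\|\le\epsilon_1\sqrt N$ on $\Omega_1$.

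Let $A=\Cov X+D\succeq I$. Let $\tilde X$ be the sum of $A^{-1}X$ and an independent centered Gaussian vector with covariance $I-A^{-1}(\Cov X)A^{-1}\succeq0$. Then $\Cov\tilde X=I$ and $\Cov(X-\tilde X,\tilde X)=-DA^{-1}$. For $\theta\in(0,1)$ put $X'=\tilde X-\theta(X-\tilde X)$. Both $\tilde X$ and $X'$ are $(3L+2)$-Lipschitz functions of one Gaussian vector, and
\[
\Cov X'=I+\theta(DA^{-1}+A^{-1}D)+\theta^2\Cov(X-\tilde X).
\]
By the Gaussian Poincar\'e inequality, $\Cov(X-\tilde X)\preceq(2L+1)^2I$. Let $J'$ be centered Gaussian with the covariance of $X'$. By \eqref{eq:interp},
\[
\E F_N(J',\Omega_1)\le\E F_N(J)+\theta\epsilon/2+(2L+1)^2\xi(1)\theta^2.
\]

Apply Proposition \ref{prop:replace} to $\tilde X$, $X'$ and $\Omega_1$, with tolerance $\theta^2$. With probability at least $1/2$ it provides a set $\Omega\subset\Omega_1$. Since $(1+\theta)\tilde X=\theta X+X'$, convexity gives
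\[
\theta F_N(X,\Omega)\ge(1+\theta)F_N(\tilde X,\Omega)-F_N(X',\Omega)\ge\theta\,\E F_N(J)-\theta\epsilon/2-C_L\theta^2,
\]
where $C_L=(2L+1)^2\xi(1)+3$. Choose $\theta\le\epsilon/(4C_L)$. Then $F_N(X,\Omega_0)\ge\E F_N(J)-3\epsilon/4$ with probability at least $1/2$. The variance of $F_N(X,\Omega_0)$ is at most $L^2\xi(1)/N$, so the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}

In case (a), the bound on the free energy is Proposition \ref{prop:robust} with $D=0$ and $\Omega_0=S_N$.

Consider case (b), and let $k$ be the common degree. We may assume that $X$ has compact support. Indeed, for fixed $N$, conditioning $X$ on a large ball and then restoring its mean and covariance by an affine map changes $\E F_N(X)$ arbitrarily little.

Let $B$ be an independent Brownian motion in $\cE$ and let $t\in(0,1)$. Let $a_t$ and $A_t$ be the conditional mean and covariance of $X$ given $Y_t=tX+B_t$. The conditional law has a density of the form $e^{-t\|x\|^2/2}$ times a log-concave function. Caffarelli's contraction theorem \cite{Caf} states that any such law is the image of the standard Gaussian law under a $t^{-1/2}$-Lipschitz map.

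Fix $\epsilon>0$ and take $\delta$ from Proposition \ref{prop:robust}. Let $D$ be the positive part of $I-A_t$. Lemma \ref{lem:loc} in the Appendix gives $\E\Tr D\le Ct^{1/4}N^k$. So we can fix $t$, independent of $N$, such that $\Tr D\le\delta N^k$ with probability at least $1-\epsilon$. Since $\Cov a_t\preceq I$, we have $\E\int H_{a_t}^2d\mu\le N\xi(1)$. Hence the set $\Omega_0=\{H_{a_t}\ge-\epsilon N\}$ has $\mu(\Omega_0)\ge1/2$ with probability tending to one. When both events occur and $N$ is large, Proposition \ref{prop:robust} applies to the conditional law of $X-a_t$, and
\[
\E[F_N(X)\mid Y_t]\ge\E[F_N(X-a_t,\Omega_0)\mid Y_t]-\epsilon\ge\E F_N(J)-2\epsilon.
\]
On the complementary event we use $F_N(X)\ge\frac1N\int H_Xd\mu$. The right-hand side tends to zero in $L^2$. Since $0\le\E F_N(J)\le\xi(1)/2$ and $\epsilon$ is arbitrary, the bound on the free energy follows.

For the ground state energy, note that $\Es(X)\ge F_N(\beta X)/\beta$ for all $\beta>0$. On the other hand,
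\begin{equation}\label{eq:zero}
\lim_{\beta\to\infty}\limsup_{N\to\infty}\big(\E\Es(J)-\E F_N(\beta J)/\beta\big)=0.
\end{equation}
For Ising spins the difference is at most $(\log2)/\beta$. For spherical spins, the Lipschitz constant of $\hs\mapsto H_J(\bs)/N$ has bounded expectation \cite[Appendix]{TAP1}. Integrating over a ball of radius $r<\frac12$ around a maximizer then bounds the difference by $Cr+C\log(1/r)/\beta$. Apply the free energy bound to the mixture $\beta^2\xi$ and let $\beta\to\infty$.\qed

\section{Nuclear norm: proof of Theorem \ref{thm:nuc} and Corollary \ref{cor:vol}}\label{sec:nuc}

In this section the spins are spherical, $\cP=\{p\}$, $\Delta_p=1$ and $k=|p|\ge3$.

\subsection{Proof of Theorem \ref{thm:nuc}}

By polarization, every fiber of a tensor $T\in\cE_p$ has Euclidean norm at most $C\|T\|_{\inj}$. Hence $\|T\|\le CN^{(k-1)/2}\|T\|_{\inj}$, which gives $M_N\ge c\sqrt N$. The norm $\|J\|_{\inj}$ is the larger of $\sqrt N\Es(J)$ and $\sqrt N\Es(-J)$. These have the same law and variance at most one. Therefore
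\begin{equation}\label{eq:M}
M_N=\sqrt N\,\E\Es(J)+O(1)\le C\sqrt N.
\end{equation}
It follows that the convex body $K=M_NB_{\inj}$ lies in the Euclidean ball of radius $C_0\sqrt n$, for some constant $C_0$.

Fix $L\ge1$, and let $Y$ be the point of $K$ nearest to $LJ$. It is an odd $L$-Lipschitz function of $J$. So $\E Y=0$ and $\Cov Y\preceq L^2I$. For all $T\in K$ we have $\langle LJ-Y,T-Y\rangle\le0$. Maximizing $\langle J,T\rangle$ over $T\in K$ gives
\begin{equation}\label{eq:proj}
M_N\|J\|_{\nuc}\le\langle J,Y\rangle+C_0^2n/L.
\end{equation}

The law of $Y$ is invariant under $\prod_sO(N_s)$. Let $\mathcal H\subset\cE_p$ be the tensor product over $s$ of the spaces of traceless symmetric tensors of order $p(s)$. By the decomposition into spherical harmonics, $\mathcal H$ is an irreducible representation that occurs once in $\cE_p$, and $\dim\mathcal H^\perp=O(N^{k-2})$. By Schur's lemma, $\Cov Y$ preserves $\mathcal H$ and $\mathcal H^\perp$ and equals $a_N^2I$ on $\mathcal H$, for some $a_N\in[0,L]$. In particular, $\E\|Y\|^2=(a_N^2+o(1))n$.

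We claim that $\limsup a_N\le1$. Consider those $N$ with $a_N\ge1$. The vector $X=Y/a_N$ is centered and $L$-Lipschitz. It satisfies $\Cov X\succeq I-D$, where $D$ is the projection onto $\mathcal H^\perp$ and $\Tr D=o(N^k)$. Proposition \ref{prop:robust} for the mixtures $\beta^2\xi$, together with \eqref{eq:zero}, gives $\E\Es(X)\ge\E\Es(J)-o(1)$. Since $Y\in K$, \eqref{eq:M} yields
\[
M_N/a_N\ge\sqrt N\,\E\Es(X)\ge M_N-o(\sqrt N).
\]
This proves the claim.

By \eqref{eq:proj} and Cauchy--Schwarz, $\limsup M_N\E\|J\|_{\nuc}/n\le1+C_0^2/L$. As $L$ is arbitrary, the $\limsup$ is at most $1$. On the other hand,
\[
\frac{M_N\|J\|_{\nuc}}n\ge\frac{M_N}{\|J\|_{\inj}}\cdot\frac{\|J\|^2}n,
\]
and the right-hand side tends to $1$ in probability. Together, these two bounds give convergence in $L^1$.\qed

\subsection{Proof of Corollary \ref{cor:vol}}

Let $K$ be the unit ball of a norm on $\R^n$, let $K^\circ$ be its polar, and let $B_2^n$ be the Euclidean unit ball. Jensen's inequality in polar coordinates and Urysohn's inequality (see \cite{AS}) give, respectively, the two bounds
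\[
\frac{\E\|J\|}{\E\|J\|_K}\le\Big(\frac{\operatorname{Vol}(K)}{\operatorname{Vol}(B_2^n)}\Big)^{1/n}\le\frac{\E\|J\|_{K^\circ}}{\E\|J\|}.
\]
By Theorem \ref{thm:nuc}, both bounds are $(1+o(1))\sqrt n/M_N$ for $K=B_{\inj}$, and both are $(1+o(1))M_N/\sqrt n$ for $K=B_{\nuc}$. Finally, $\operatorname{Vol}(B_2^n)^{1/n}=(1+o(1))\sqrt{2\pi e/n}$.\qed

\section*{Appendix: conditional covariance of a log-concave vector}

\begin{lem}\label{lem:loc}
Let $X$ be a compactly supported log-concave vector in $\R^n$ with mean zero and covariance $I$. Let $B$ be an independent Brownian motion, and let $A_t=\Cov(X\mid tX+B_t)$. Then $\E\|A_t-I\|^2\le C\sqrt t\,n$ for $t\in(0,1)$, where $C$ is universal.
\end{lem}

\begin{proof}
The conditional laws of $X$ form Eldan's stochastic localization process \cite{Eldan}; see \cite{KL} for the following properties. The law at time $t$ is $t$-uniformly log-concave, meaning that its density is $e^{-t\|x\|^2/2}$ times a log-concave function. Moreover, $A_t\preceq I/t$ and
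\[
dA_t=T_t\,d\tilde B_t-A_t^2\,dt,
\]
where $\tilde B$ is a Brownian motion and $T_t$ is the tensor of centered third moments. Let $\kappa_1,\ldots,\kappa_n$ be the eigenvalues of $A_t$. We use two known estimates.
\begin{enumerate}
\item[(i)] (Guan \cite{Guan}, in the form given by Klartag and Lehec \cite{KL}.) There are universal constants $C,c,\alpha>0$ such that $\E\#\{i:\kappa_i\ge3\}\le Cn\exp(-ct^{-\alpha})$.
\item[(ii)] (Klartag \cite{Klartag}.) A $t$-uniformly log-concave law with covariance at most $\kappa I$ satisfies $\operatorname{Var}(g)\le\sqrt{\kappa/t}\;\E\|\nabla g\|^2$ for smooth $g$.
\end{enumerate}
By (i) and $A_t\preceq I/t$, both $\E\Tr A_t^2$ and $\E\Tr A_t^{5/2}$ are at most $Cn$.

Next we bound $T_t$, as in \cite{Guan}. Work in an eigenbasis of $A_t$ and fix $l$. Let $x$ be a centered sample from the conditional law, projected onto the coordinates $i$ with $\kappa_i\le\kappa_l$. Its law is again $t$-uniformly log-concave. Let $M$ be the matrix $((T_t)_{ijl})_{i,j}$ on these coordinates. With expectations taken under the conditional law, (ii) gives
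\[
\|M\|^4=\big(\E[x_l\langle x,Mx\rangle]\big)^2\le\kappa_l\operatorname{Var}\langle x,Mx\rangle\le4t^{-1/2}\kappa_l^{5/2}\|M\|^2.
\]
In every triple of indices, one has the largest eigenvalue. Hence $\|T_t\|^2\le12t^{-1/2}\Tr A_t^{5/2}$. By It\^o's formula,
\[
\frac d{dt}\E\|A_t-I\|^2=\E\|T_t\|^2-2\,\E\Tr\big((A_t-I)A_t^2\big)\le\E\|T_t\|^2+2\,\E\Tr A_t^2\le Ct^{-1/2}n.
\]
Since $A_0=I$, the lemma follows by integration.
\end{proof}

\end{document}
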